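# An Asymptotically Sharp Curvature Threshold for ABCD/MABCD Without Majorization on Smooth Strongly Convex Two-Block Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated block coordinate descent (ABCD) and its monotone variant (MABCD) attain an $O(1/k^2)$ rate by minimizing, block by block, a quadratic majorization of the coupling term $h(u,v)$. This paper studies when the objective itself can be minimized instead. Let $h-\frac{\mu}{2}\|v\|^2$ be convex, and let the curvature of $h(u,\cdot)$ lie in $[\ell,L]$. If $L-\ell\le 2\sqrt{\mu L}-2\mu$ and the second block has no nonsmooth term, both unmajorized algorithms keep the $O(1/k^2)$ bound. If $L-\ell\ge 2\sqrt{\mu L}-\mu$ and $L/\mu$ exceeds an absolute constant, both can fail on smooth strongly convex problems in $\mathbb R^2\times\mathbb R^2$. In one example, unmajorized ABCD diverges exponentially from almost every starting point. In another, from a suitable starting point, the values of unmajorized MABCD decrease to a nonoptimal limit. For fixed $\ell<L$ and sufficiently small $\mu$, a third example gives unmajorized MABCD an asymptotic convergence factor of at least $1-C\mu^2/(L-\ell)^2$ from almost every starting point, whereas plain alternating minimization achieves $1-\mu/L$.

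**Keywords:** ABCD algorithm; alternating minimization; monotone strategy; majorization; counterexample

**MSC:** 65K05; 90C25; 90C60

## 1. Introduction

Many models in imaging, statistics and conic optimization have two blocks of variables and are easy to minimize over either block alone. They take the form

$$\min_{w=(u,v)\in\mathbb U\times\mathbb V}\ \theta(w)=h(w)+p(u)+q(v),\tag{1}$$

where $\mathbb U,\mathbb V$ are Euclidean spaces, $h$ is convex with Lipschitz gradient, and $p,q$ are proper closed convex functions. The simplest method for (1) is alternating minimization, whose rates were studied by Beck and Tetruashvili [1].

For least-squares couplings, Chambolle and Pock [2] showed that adding the extrapolation of FISTA [3] to alternating minimization gives an $O(1/k^2)$ rate; see also Sun, Toh and Yang [4]. Cui, Sun and Toh [5] reached general $h$ by replacing it in the subproblems with a quadratic majorization of fixed Hessian. Chen, Chen and Song [6] combined this ABCD method with the two-point comparison of Beck and Teboulle [7]. Their MABCD algorithm has nonincreasing objective values and the same rate.

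It is natural to try to remove the majorization. Exact minimization over a block needs no curvature estimates, and it decreases the objective at least as much as minimization of any upper model. One might also expect the monotone step to prevent any harm from the extrapolation. However, the accelerated alternating methods of Diakonikolas and Orecchia [8] and Guminov et al. [9], which handle general smooth couplings, use additional gradient sequences. For direct extrapolation, erratic behavior has been observed on nonconvex tensor problems [10]. We know of no published result that settles the convex nonquadratic case.

We show that the answer depends on how much the curvature of the second block varies. Suppose that this curvature lies in $[\ell,L]$ and that $h-\frac\mu2\|v\|^2$ is convex.

- If $q=0$ and $L-\ell\le2\sqrt{\mu L}-2\mu$, the $O(1/k^2)$ bound survives without majorization (Theorem 1).
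- If $L-\ell\ge2\sqrt{\mu L}-\mu$ and $L/\mu$ is large, both algorithms can fail, even with $p=q=0$ (Theorems 2 and 3).

The critical value of $L-\ell$ is thus $2\sqrt{\mu L}$ to leading order, and it is located within an interval of length $\mu$. The example for the monotone method uses a specially chosen starting point. Theorem 4 adds a slowdown that occurs from almost every starting point, for fixed $\ell<L$ and small $\mu$. All the examples satisfy the hypotheses of [6, Theorem 1], so majorized MABCD solves them at the rate $O(1/k^2)$.

Two other lines of work are close to ours. When $q=0$, an exact sweep is a gradient step on $\min_u\theta(u,\cdot)$ with relative error at most $(L-\ell)/(L+\ell)$. Accelerated methods with relative errors are studied in [11,12], and the scale $\sqrt{\mu/L}$ appears in [12] as a sufficient tolerance for a restarted method. In our setting the error cannot be chosen freely, because it must come from exact minimization of one jointly convex function. Next, the instability of momentum at nonreal eigenvalues is known for linear iterations [13]. Cycling examples are known for the heavy-ball method [14], including rotating planar ones [15]. We borrow the idea of rotation. A two-block sweep on a strongly convex quadratic has only real eigenvalues, so our main task is to build a nonquadratic coupling whose sweep rotates.

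Section 2 proves the positive result. Section 3 constructs the couplings and proves divergence. Section 4 treats the monotone method, and Section 5 concludes.

### Notation Overview

Table 1 collects the notation, which follows [6] where possible. Algorithm 1 states the two methods. Only $v$ is extrapolated, because exact minimization over $u$ does not use the previous $u$.

**Table 1.** Main notation.

| Symbol | Description |
|---|---|
| $v^k$ | Extrapolated second block |
| $\tilde z^k=(\tilde x^k,\tilde y^k)$ | Trial point produced by sweep $k$ |
| $\tilde w^k=(\tilde u^k,\tilde v^k)$ | Point selected at iteration $k$ |
| $\beta_k,\ \gamma_k$ | The weights $(t_k-1)/t_{k+1}$ and $t_k/t_{k+1}$ |
| $w^*=(u^*,v^*),\ \theta^*$ | A solution of (1) and the optimal value |
| $s$ | $\sqrt{\mu/L}$ |

---

**Algorithm 1** uABCD/uMABCD: unmajorized (monotone) ABCD for problem (1)

1. Choose $\tilde w^0\in\operatorname{dom}\theta$. Set $v^1=\tilde v^0$ and $t_1=1$. For $k\ge1$, repeat steps 2–4.
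2. Compute
$$\tilde x^k\in\arg\min_u\theta(u,v^k),\qquad \tilde y^k=\arg\min_v\theta(\tilde x^k,v).$$
3. In uABCD, set $\tilde w^k=\tilde z^k$. In uMABCD, let $\tilde w^k$ be whichever of $\tilde z^k$ (*acceptance*) and $\tilde w^{k-1}$ (*rejection*) has the smaller value. The first trial is never worse than $\tilde w^0$ and is accepted. Later ties are broken arbitrarily.
4. Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and
$$v^{k+1}=\tilde v^k+\beta_k(\tilde v^k-\tilde v^{k-1})+\gamma_k(\tilde y^k-\tilde v^k).$$

---

## 2. Convergence Without Majorization

In this section we recover the complexity bound of [5,6] for Algorithm 1. The couplings are described by three parameters $0<\mu\le\ell\le L$.

**Assumption 1.** *The function $h$ belongs to the class $\mathcal C(\mu,\ell,L)$. That is, $\nabla h$ is Lipschitz, $h(u,v)-\frac\mu2\|v\|^2$ is jointly convex, and every $h(u,\cdot)$ is $\ell$-strongly convex with $L$-Lipschitz gradient.*

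Dividing $\theta$ by $L$ does not change the iterates, so we take $L=1$ in all proofs. We use the standard facts $t_{k+1}^2-t_{k+1}=t_k^2$, $t_k\ge(k+1)/2$, $0\le\beta_k<\gamma_k<1$ and $1-\beta_k\le4/k$.

The next lemma is the analogue of [5, Lemma 2]. It is restricted to comparison points that are optimal in the second block.

**Lemma 1.** *Let Assumption 1 hold, let $q=0$, and suppose that*

$$L-\ell\le2\sqrt{\mu L}-2\mu.\tag{2}$$

*There is $m\in(0,L]$, depending only on $\mu$ and $L$, such that every $w=(u,v)\in\operatorname{dom}\theta$ with $\nabla_vh(w)=0$ satisfies*

$$\theta(\tilde z^k)-\theta(w)\le\frac m2\|v-v^k\|^2-\frac m2\|v-\tilde y^k\|^2.\tag{3}$$

**Proof.** We have $\mu=s^2$. Since $\ell$ may be decreased, assume $\ell=1-2s+2s^2$, which is at least $\mu$. Put $g=\nabla_vh(\tilde x^k,v^k)$, $d=v^k-\tilde y^k$ and $v'=v+md$. Since $(0,g)\in\partial\theta(\tilde x^k,v^k)$, Assumption 1 gives

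$$\begin{aligned}\theta(w)+\frac{m^2}2\|d\|^2\ge\theta(u,v')&\ge\theta(\tilde x^k,v^k)+\langle g,v'-v^k\rangle+\frac\mu2\|v'-v^k\|^2\\&\ge\theta(\tilde x^k,v^k)+m\langle d,v-v^k\rangle+m^2\|d\|^2-\frac{\|g-md\|^2}{2\mu}.\end{aligned}$$

The right side of (3) equals $-m\langle d,v-v^k\rangle-\frac m2\|d\|^2$. It therefore suffices to prove

$$E:=2\big[\theta(\tilde x^k,v^k)-\theta(\tilde z^k)\big]+(m^2-m)\|d\|^2-\frac{\|g-md\|^2}{\mu}\ge0.$$

Let $\Delta=1-\ell$ and write $g=\ell d+\Delta r$, with $r=0$ if $\Delta=0$. The function $h(\tilde x^k,\cdot)-\frac\ell2\|\cdot-\tilde y^k\|^2$ is convex, has $\Delta$-Lipschitz gradient, and is minimized at $\tilde y^k$. The standard inequalities for such functions [16, Theorem 2.1.5] yield

$$2\big[\theta(\tilde x^k,v^k)-\theta(\tilde z^k)\big]\ge\ell\|d\|^2+\Delta\|r\|^2,\qquad\|r\|^2\le\langle r,d\rangle.\tag{4}$$

In particular, $\|r\|\le\|d\|$ and $\|d-r\|\le\|d\|$.

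If $s\ge2/3$, then $\Delta\le\mu$. Taking $m=1$ gives $E\ge(\ell-\Delta^2/\mu)\|d\|^2\ge0$.

If $s<2/3$, take $m=1-s+s^2/2$, and put $c=m-\ell=s-\frac32s^2>0$. By (4),

$$E\ge\Big(m^2-c-\frac{c^2}\mu\Big)\|d\|^2+\Big(\Delta-\frac{\Delta^2-2c\Delta}\mu\Big)\|r\|^2.$$

The right side is affine in $\|r\|^2\in[0,\|d\|^2]$. At the two endpoints, the coefficients of $\|d\|^2$ are

$$m^2-\Big(1-2s+\frac34s^2\Big)\qquad\text{and}\qquad 1-m+m^2-\Big(1-\frac s2\Big)^2.$$

The first is nonnegative because $m\ge1-s$. The second is nonnegative because $1-m+m^2\ge m\ge(1-s/2)^2$. □

**Theorem 1.** *Let Assumption 1 and (2) hold, and let $q=0$. Suppose that (1) and the $u$-subproblems have solutions. Then both uABCD and uMABCD satisfy*

$$\theta(\tilde w^k)-\theta^*\le\frac{2L\|\tilde v^0-v^*\|^2}{(k+1)^2},\qquad k\ge1.$$

**Proof.** We follow [3,7]. The point $w^*$ and all $\tilde w^j$ with $j\ge1$ satisfy $\nabla_vh=0$. Set $t_0=0$, $\xi_0=\tilde v^0-v^*$ and $\xi_k=t_k\tilde y^k-(t_k-1)\tilde v^{k-1}-v^*$. Step 4 gives $t_kv^k-(t_k-1)\tilde v^{k-1}-v^*=\xi_{k-1}$.

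Add (3) at $w^*$, with weight $t_k$, to (3) at $\tilde w^{k-1}$, with weight $t_k^2-t_k$. The latter weight is zero for $k=1$. Since $\theta(\tilde w^k)\le\theta(\tilde z^k)$, we obtain

$$t_k^2\big[\theta(\tilde w^k)-\theta^*\big]+\frac m2\|\xi_k\|^2\le t_{k-1}^2\big[\theta(\tilde w^{k-1})-\theta^*\big]+\frac m2\|\xi_{k-1}\|^2.$$

Telescoping proves the claim. □

## 3. Divergence of Unmajorized ABCD

In this section we show that (2) is nearly necessary. From now on $p=q=0$ and $\mathbb U=\mathbb V=\mathbb C$, identified with $\mathbb R^2$. Gradients are written as complex numbers.

### 3.1. Couplings with a Rotating Sweep

We first construct two perturbations with exactly controlled curvature.

**Lemma 2.** *There are functions $\chi_1,\chi_2:\mathbb C\to\mathbb R$ with $1$-Lipschitz gradients such that $\chi_j(0)=0$, $\nabla\chi_j(0)=0$, $\chi_j(\xi)=1$ for $|\xi|\ge4$, and*

$$\nabla\chi_1(1)=1,\qquad\nabla\chi_2(1)=i.$$

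**Proof.** Let $\psi_1(\zeta)=\max\{|\zeta|^2-1,0\}$ and $\psi_2(\zeta)=\max\{\psi_1(\zeta),\operatorname{Re}\zeta-\operatorname{Im}\zeta\}$. Define

$$\chi_j(\xi)=\tfrac12|\xi|^2-\min_\zeta\{\psi_j(\zeta)+|\xi-\zeta|^2\}.$$

The minimizer $\zeta_j(\xi)$ is a proximal map, so $\nabla\chi_j(\xi)=2\zeta_j(\xi)-\xi$ is nonexpansive. The condition $2(\xi-\zeta)\in\partial\psi_j(\zeta)$ gives $\zeta_j(0)=0$, $\zeta_1(1)=1$, $\zeta_2(1)=(1+i)/2$, and $\zeta_j(\xi)=\xi/2$ for $|\xi|\ge4$. The assertions follow by substitution. □

Let $0<\nu\le a$ and $0<b\le a/2$. We call a smooth function $\tau=\tau_1+i\tau_2:\mathbb R\to\mathbb C$ *admissible* if

$$|\tau_1|+|\tau_2|\le b,\qquad|\tau'|\le b,\qquad|\tau''|\le b.$$

For $u\ne0$, define

$$c(u)=\frac{\nu u}{a+\nu+\tau(\ln|u|)},\qquad P(u,d)=|c(u)|^2\sum_{j=1}^2\tau_j(\ln|u|)\,\chi_j\Big(\frac d{c(u)}\Big),$$

and set $P(0,d)=0$. Our coupling is

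$$h(u,v)=\frac\nu2|v|^2+\frac a2|u-v|^2+P(u,u-v).\tag{5}$$

**Lemma 3.** *There is an absolute constant $C_0\ge3$ such that the following hold whenever $\tau$ is admissible and $b\le a/(2C_0)$. Put $\alpha=\nu/a$.*

(a) *The gradient $\nabla h$ is Lipschitz, $|\nabla_uh(u,v)-a(u-v)|\le C_0b|u|$, and both functions*
$$\tfrac12C_0b\big(\alpha^2|v|^2+|u-v|^2\big)\pm P(u,u-v)$$
*are convex.*

(b) *The function $h$ is strongly convex, has minimum $0$ at the origin, and belongs to $\mathcal C(\nu-C_0b\alpha^2,\ a+\nu-b,\ a+\nu+b)$.*

(c) *The block minimizers are $\arg\min_uh(u,v)=v$ and $\arg\min_vh(u,v)=T(u)$, where $T(0)=0$ and*
$$T(u)=\frac u{1+\Gamma(u)},\qquad\Gamma(u)=\frac\nu{a+\tau(\ln|u|)}.\tag{6}$$

(d) *The map $T$ is a bijection, and $|T(u)|\le|u|/(1+\alpha/5)$. Both $|T(u)|$ and $G(u):=h(u,T(u))$ are strictly increasing functions of $|u|$.*

**Proof.** (a) Here $C$ denotes absolute constants. The function $X_j(c,d)=|c|^2\chi_j(d/c)$ is homogeneous of degree two and equals $|c|^2$ where $|d|\ge4|c|$. Its gradient is therefore locally Lipschitz off the origin of $\mathbb C^2$, and globally Lipschitz by homogeneity. Also $|X_j|\le C|c|^2$ and $|\nabla X_j|\le C|c|$.

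In the variable $U=\alpha u\ne0$, admissibility gives

$$|D^nc|\le C|U|^{1-n},\qquad|D^n(\tau_j/b)|\le C|U|^{-n}\qquad(n=0,1,2).$$

Regard $\hat P=P/b=\sum_j(\tau_j/b)X_j(c,d)$ as a function of $(U,d)$. By the chain rule, $|\hat P|\le C|U|^2$, $|\nabla\hat P|\le C|U|$, and $\nabla\hat P$ is locally $C$-Lipschitz on $\{U\ne0\}$. The first two bounds show that $\hat P$ is $C^1$ everywhere. Since $\{U=0\}$ has codimension two, $\nabla\hat P$ is globally $C$-Lipschitz.

Hence $\frac C2(|U|^2+|d|^2)\pm\hat P$ are convex. For $d=u-v$, we have $|U|^2+|d|^2\le3(\alpha^2|v|^2+|d|^2)$ as quadratic forms. This and the bound on $\nabla\hat P$ prove (a).

(b) and (c). By (a), the function

$$h-\tfrac12(\nu-C_0b\alpha^2)|v|^2-\tfrac12(a-C_0b)|u-v|^2$$

is convex, and the coefficients in parentheses are at least $\nu/2$ and $a/2$. Moreover,

$$\nabla_dP(u,d)=c\sum_j\tau_j\nabla\chi_j(d/c)$$

is $b$-Lipschitz in $d$. These facts give strong convexity and membership in the stated class.

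Since $P(u,0)=0$ and $\nabla_dP(u,0)=0$ for every $u$, we have $\nabla_uh(v,v)=0$. Thus $\min_uh(u,v)=\frac\nu2|v|^2$. At $v=u-c(u)$, Lemma 2 gives

$$\nabla_vh=\nu(u-c)-ac-\tau c=0.$$

This proves (6).

(d) We have $\operatorname{Re}\Gamma\ge2\alpha/9$, which gives the bound on $|T|$. The derivative of $\log(1+\Gamma)$ with respect to $\ln|u|$ has modulus at most $4b/a<1$. So $|T(u)|$ increases strictly from $0$ to $\infty$ with $|u|$. As $T$ commutes with rotations, it is bijective. Finally, $G=\min_vh(\cdot,v)$ is strongly convex and rotation invariant, so it increases strictly with $|u|$. □

### 3.2. Exponential Divergence

For constant $\tau$, the sweep is multiplication by $1/(1+\Gamma)$. Whenever $\tilde v^{k-1}\ne0$, define

$$\eta_k=\frac{v^k}{\tilde v^{k-1}},\qquad\sigma_k=\eta_k-1,\qquad\omega_k=\frac{\tilde y^k}{\tilde v^{k-1}}=\frac{\eta_k}{1+\Gamma}.$$

Then $\sigma_1=0$, and Step 4 becomes

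$$\sigma_{k+1}=\begin{cases}\beta_k\Big(1-\dfrac1{\omega_k}\Big)=\beta_k\dfrac{\sigma_k-\Gamma}{1+\sigma_k}&\text{after acceptance},\\[2ex]\gamma_k(\omega_k-1)=\gamma_k\dfrac{\sigma_k-\Gamma}{1+\Gamma}&\text{after rejection}.\end{cases}\tag{7}$$

We use Poincaré's theorem [17, Section 8.2]. Suppose the coefficients of a linear recurrence converge and the roots of the limiting characteristic polynomial have distinct moduli. Then, for any solution that is not eventually zero, the ratio of consecutive terms converges to one of those roots.

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. If*

$$L/\mu\ge\kappa_0\qquad\text{and}\qquad L-\ell\ge2\sqrt{\mu L}-\mu,\tag{8}$$

*then there is a strongly convex $\theta=h\in\mathcal C(\mu,\ell,L)$ on $\mathbb R^2\times\mathbb R^2$ for which uABCD satisfies*

$$\lim_{k\to\infty}\big(\theta(\tilde w^k)-\theta^*\big)^{1/k}>1\qquad\text{whenever }\tilde v^0\ne v^*.$$

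**Proof.** Choose

$$b=s-\frac{s^2}2,\qquad\nu=s^2+\frac{s^4}4,\qquad a=1-b-\nu,\qquad b_0=\sqrt{a\nu+\nu^2/4}.\tag{9}$$

For small $s$, Lemma 3 applies. We have $a+\nu+b=1$, $a+\nu-b=(1-s)^2\ge\ell$ and $C_0b\alpha^2=O(s^5)\le\nu-\mu$. Thus every admissible $\tau$ gives $h\in\mathcal C(\mu,\ell,1)$. Also $b_0<b$ for small $s$, because

$$b^2=s^2-s^3+s^4/4,\qquad b_0^2=s^2-s^3+O(s^5).$$

Take $\tau\equiv ib$. The iterates satisfy

$$(1+\Gamma)\tilde v^{k+1}=(1+\beta_k)\tilde v^k-\beta_k\tilde v^{k-1}.$$

Let $\sigma_*^2=-\Gamma$ with $\operatorname{Re}\sigma_*>0$. The limiting characteristic roots are $z_\pm=1/(1\mp\sigma_*)$, and $|z_-|<1$. The inequality $|z_+|>1$ is equivalent to $\operatorname{Re}(1/\sigma_*)>1/2$. Since

$$\big(\operatorname{Re}(1/\sigma_*)\big)^2=\frac{\sqrt{a^2+b^2}-a}{2\nu},\tag{10}$$

this is equivalent to $b>b_0$, which holds.

It remains to exclude the decaying solution. Put $\xi_k=\sigma_k/\sigma_*$. By (7), $\xi_{k+1}=\beta_k(\xi_k+\sigma_*)/(1+\sigma_*\xi_k)$. If $\operatorname{Re}\xi_k\ge0$, the denominator is nonzero, and

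$$\operatorname{Re}\xi_{k+1}=\beta_k\frac{(1+|\sigma_*|^2)\operatorname{Re}\xi_k+(1+|\xi_k|^2)\operatorname{Re}\sigma_*}{|1+\sigma_*\xi_k|^2}\ge0.$$

By induction, no $\tilde v^k$ vanishes and $\operatorname{Re}\xi_k\ge0$ for all $k$. The limit $\omega_k\to z_-$ would force $\xi_k\to-1$. Poincaré's theorem therefore gives $\omega_k\to z_+$. By homogeneity, $\theta(\tilde w^k)$ is a fixed positive multiple of $|\tilde v^k|^2$ for $k\ge1$. The stated limit is $|z_+|^2>1$. □

By Lemma 3(a), the Hessian of this example lies almost everywhere between $1-C_0b/a$ and $1+C_0b/a$ times a constant positive definite matrix. These factors tend to $1$ as $s\to0$. Convergence for quadratic couplings therefore does not extend to any fixed relative neighborhood of the quadratics.

## 4. Failure of Unmajorized Monotone ABCD

The monotone step excludes divergence to infinity on strongly convex problems. In this section we show that it does not restore convergence to the solution, and that it can make the method much slower than alternating minimization.

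### 4.1. A Nonoptimal Limit

We first build an orbit that spirals inward to a circle.

**Lemma 4.** *Take the parameters (9) with $s$ sufficiently small. There are an admissible $\tau$, a number $A>0$ and $z\in\mathbb C$ with $|z|=1$ such that*

$$x_k=z^ke^{A/t_k},\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1})$$

*satisfy $T(y_k)=x_k$ for all large $k$. Moreover, $|y_k|$ converges to a number in $(1,2)$.*

**Proof.** Let $\Gamma_0=\nu/(a+ib_0)$. Formula (10), with $b_0$ in place of $b$, shows that $(1+\Gamma_0)z^2-2z+1=0$ has a root with $|z|=1$.

Put $\delta=1/t_k$. The quantities

$$\delta_+=\frac1{t_{k+1}}=\frac{2\delta}{\delta+\sqrt{\delta^2+4}},\qquad\delta_-=\frac1{t_{k-1}}=\frac\delta{\sqrt{1-\delta}},\qquad\beta=\beta_k=\frac{(1-\delta)\delta_+}\delta$$

extend analytically to $\delta=0$, with $\delta_\pm=\delta+O(\delta^2)$ and $\beta(0)=1$. We have $y_{k+1}/x_{k+1}=Z(\delta)$ and $\ln|y_{k+1}|=\rho(\delta)$, where

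$$Z=(1+\beta)z^{-1}e^{A(\delta-\delta_+)}-\beta z^{-2}e^{A(\delta_--\delta_+)},\qquad\rho=A\delta_++\ln|Z|.$$

Here $Z(0)=1+\Gamma_0$, which proves the last assertion. By (6), it suffices to arrange that

$$\tau(\rho(\delta))=\frac\nu{Z(\delta)-1}-a\qquad\text{for }\delta\text{ near }0.\tag{11}$$

Fix $s$ and let $A\to\infty$. At $\delta=0$,

$$Z'=O(1),\qquad Z''=O(A),\qquad\rho'=A+O(1),\qquad\rho''=O(A).$$

For large $A$, equation (11) therefore defines a smooth $\tau$ near $\rho(0)$. Its value at $\rho(0)$ is $ib_0$, and its first two derivatives there are $O(1/A)$.

To extend $\tau$ to $\mathbb R$, split $\tau-ib_0$ into its Taylor polynomial of degree two and a remainder. Multiply the polynomial by a fixed cutoff and the remainder by a sufficiently narrow cutoff, both equal to $1$ near $\rho(0)$. The extension satisfies $\|\tau-ib_0\|_{C^2}=O(1/A)$. Since $b_0<b$, it is admissible for large $A$. □

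The algorithm starts with zero momentum, so we must steer it onto this orbit. A long run of rejected steps does this.

**Theorem 3.** *The constant $\kappa_0$ can be chosen so that, under (8), there are a strongly convex $\theta=h\in\mathcal C(\mu,\ell,L)$ on $\mathbb R^2\times\mathbb R^2$ and a starting point for which uMABCD satisfies*

$$\lim_{k\to\infty}\theta(\tilde w^k)>\theta^*.$$

*No comparison is a tie, and all but finitely many trial points are accepted.*

**Proof.** Let $h_0$ be the coupling (5) supplied by Lemma 4, with associated maps $T$ and $G$. Take $K$ large and put $x=x_{K-1}$. We construct a run that accepts steps $1,2,3$, rejects steps $4,\dots,K-1$, and accepts all later steps.

Set $v^k=y_k$ for $k\ge K$. Since $T$ is bijective, we can define $v^{K-1},\dots,v^4$ backward by

$$v^{k+1}=x+\gamma_k\big(T(v^k)-x\big).\tag{12}$$

For large $K$, we have $|v^K|>|x|$. Whenever $|v^{k+1}|>|x|$, convexity of the modulus and Lemma 3(d) give

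$$|T(v^k)|\ge|v^{k+1}|>|x|,\qquad|v^k|\ge(1+\alpha/5)|v^{k+1}|.\tag{13}$$

Thus (13) holds for $4\le k<K$, and $R:=|v^4|$ tends to infinity with $K$.

Set $v^3=y_{K-1}$ and $\tilde v^3=x$. For large $K$, both have modulus below $2$, and $|v^k|\le R$ for all $k\ge3$. Define

$$\tilde v^2=x-\frac{v^4-x}{\beta_3},\qquad v^2=\tilde v^1=\tilde v^2+\frac{\tilde v^2-v^3}{\beta_2}.$$

Since $\beta_1=0$, these are exactly the extrapolation equations for three accepted steps.

We now make the first two sweeps produce $\tilde v^1$ and $\tilde v^2$. Let $u_j=T^{-1}(\tilde v^j)$ for $j=1,2$, and put $n=-\nabla_uh_0(u_2,v^2)$ and $\mathbf e=-v^4/R$. Lemma 3(a,c) gives, with absolute implied constants,

$$\frac{u_2}R=\frac{\mathbf e}{\beta_3}+O(s+R^{-1}),\qquad\frac nR=\frac{\mathbf e}{\beta_2\beta_3}+O(s+R^{-1}).$$

Since $0<\beta_3<1$, the number $D=\langle n,u_2\rangle-R|n|$ is positive for small $s$ and large $K$. Define

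$$h(u,v)=h_0(u,v)+p_0(u),\qquad p_0(u)=\frac1{2D}\max\{\langle n,u\rangle-R|n|,\,0\}^2.$$

The function $p_0$ is convex, has Lipschitz gradient, vanishes for $|u|\le R$, and satisfies $\nabla p_0(u_2)=n$. Hence $h$ is strongly convex, lies in $\mathcal C(\mu,\ell,1)$, and has minimum $0$. Its $v$-minimizer is still $T(u)$. Its $u$-minimizer is $u_2$ at $v=v^2$, and is $v$ whenever $|v|\le R$.

By Lemma 3(a), the map $v\mapsto v+a^{-1}\nabla_uh(u_1,v)$ is continuous and bounded. Brouwer's theorem gives a fixed point $v^1$, so that $\nabla_uh(u_1,v^1)=0$. Start from $\tilde w^0=(u_1,v^1)$. The comparisons are as follows.

- Steps 1 and 2 are unextrapolated sweeps, and they return the nonoptimal points $(u_j,\tilde v^j)$. By strong convexity, each strictly decreases $h$.
- Step 3 has value $G(v^3)<G(u_2)\le h(\tilde w^2)$, so it is accepted.
- For $4\le k<K$, (13) and Lemma 3(d) give $G(v^k)>G(v^3)$. These steps are rejected, and (12) is their extrapolation rule.
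- For $k\ge K$, we have $|x_k|<|x_{k-1}|$, and hence $G(y_k)<G(y_{k-1})$. These steps are accepted, and their extrapolated points are $y_{k+1}$.

Therefore $\tilde v^k=x_k$ for $k\ge K$, and $h(\tilde w^k)\ge\frac\nu2|x_k|^2\ge\frac\nu2>0$. □

### 4.2. Slowdown from Almost Every Starting Point

Under Assumption 1 with $q=0$, each sweep of plain alternating minimization multiplies the objective gap by at most $1-\mu/L$; compare [1]. Indeed, let $g=\nabla_vh$ after the $u$-step. The gap is then at most $\|g\|^2/(2\mu)$, and the $v$-step gains at least $\|g\|^2/(2L)$. Asymptotically, uMABCD can require the square of the resulting number of sweeps per digit of accuracy.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $0<\ell<L$ and all sufficiently small $\mu>0$, there is a strongly convex $\theta=h\in\mathcal C(\mu,\ell,L)$ on $\mathbb R^2\times\mathbb R^2$ for which uMABCD satisfies*

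$$\liminf_{k\to\infty}\big(\theta(\tilde w^k)-\theta^*\big)^{1/k}\ge1-\frac{C\mu^2}{(L-\ell)^2}\qquad\text{whenever }\tilde v^0\ne v^*.$$

**Proof.** Put $\phi=(1-\ell)/(4C_0)\le1/12$. In (5), take

$$\nu=2\mu,\qquad a=\frac{1-\nu}{1+\phi},\qquad b=\phi a,\qquad\tau\equiv ib.$$

Lemma 3 gives $h\in\mathcal C(\mu,\ell,1)$. For small $\mu$, we have $\Gamma=\lambda(1-i\phi)$ with $0<\lambda\le3\mu$. Trial values are a fixed multiple of $|\tilde y^k|^2$. Hence acceptance implies $|\omega_k|\le1$, and rejection implies $|\omega_k|\ge1$.

Below, $\phi$ is fixed, and $o(1)$ denotes a quantity that tends to zero with $\lambda$, uniformly in $k$. We first prove by induction that

$$\operatorname{Im}\eta_k\ge0,\qquad\operatorname{Re}\eta_k\ge\tfrac12,\qquad|\eta_k|\le4.\tag{14}$$

Suppose (14) holds through index $k$. Taking imaginary parts in (7) gives, in both cases,

$$\operatorname{Im}\sigma_{k+1}\ge\beta_k\frac{(1+\lambda)\operatorname{Im}\sigma_k+\lambda\phi\operatorname{Re}\eta_k}{|1+\Gamma|^2}\ge0.\tag{15}$$

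Also (7) gives $|\sigma_k|\le\min\{5,2^k|\Gamma|\}$, so $(1-\beta_k)|\sigma_k|=o(1)$. Therefore

$$\eta_{k+1}=\begin{cases}2-1/\eta_k+o(1)&\text{after acceptance},\\\omega_k+o(1)&\text{after rejection}.\end{cases}\tag{16}$$

Define $\Lambda(\sigma)=\operatorname{Im}\sigma+\frac\phi2\operatorname{Re}\sigma$ and the disk $\mathcal B=\{\sigma:4|\sigma|^2\le\Lambda(\sigma)\}$. It contains $\sigma_1=0$ and lies in $\{|\sigma|\le0.26\}$. We use three observations.

(i) *An accepted step maps $\mathcal B$ into itself.* For $\sigma\in\mathcal B$ and small $\lambda$,

$$\Lambda\big((\sigma-\Gamma)(1+\bar\sigma)\big)-4|\sigma-\Gamma|^2\ge\frac\phi2(|\sigma|^2+\lambda)-O(\lambda|\sigma|+\lambda^2)\ge0.$$

Thus $(\sigma-\Gamma)/(1+\sigma)\in\mathcal B$. Multiplication by $\beta_k$ preserves $\mathcal B$.

(ii) *If step $k-1$ is rejected and step $k$ is accepted, then either $\sigma_k\in\mathcal B$ or step $k+1$ is rejected.* Put $\xi=\omega_{k-1}-1$, so that $\sigma_k=\gamma_{k-1}\xi$. We have $\operatorname{Im}\xi\ge0$ and $\operatorname{Re}\xi\ge-|\xi|^2/2$. Considering the two signs of $\operatorname{Re}\xi$ gives

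$$\Lambda(\xi)\ge\min\Big\{\frac\phi2|\xi|,\ |\xi|-|\xi|^2\Big\}.$$

If $|\xi|\le\phi/8$, then $\xi\in\mathcal B$, and so $\sigma_k\in\mathcal B$. Otherwise $|\sigma_k|\ge\phi/8-o(1)$. Since $|\omega_{k-1}|\ge1\ge|\omega_k|$, (16) gives $|\eta_k|=1+o(1)$, and then

$$|\eta_{k+1}-2|=1+o(1),\qquad|\omega_{k+1}|^2=1+2|\sigma_k|^2+o(1)>1.\tag{17}$$

(iii) *A run of rejections does not increase $|\eta|$, and increases $\arg\eta$ by at most $\phi\ln4$.* At a rejected step $j$, the point $\eta_{j+1}$ lies between $1$ and $\omega_j$, where $|\omega_j|\ge1$. Hence

$$|\eta_{j+1}|\le\frac{|\eta_j|}{|1+\Gamma|},\qquad\arg\eta_{j+1}\le\arg\eta_j+|\arg(1+\Gamma)|.$$

The run has at most $\ln4/\ln|1+\Gamma|$ steps. The claim follows from $|\arg(1+\Gamma)|\le\lambda\phi/(1+\lambda)\le\phi\ln|1+\Gamma|$.

By (i) and (ii), the state after any accepted step either has $\sigma\in\mathcal B$ or satisfies (17). In both cases (14) holds, with $\arg\eta\le\pi/6+o(1)$. By (iii) and (16), the state after a rejected step has $\arg\eta\le\pi/4$ and $1-o(1)\le|\eta|\le4$. This completes the induction.

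Since $\beta_k\to1$, (14) and (15) imply

$$\liminf_{k\to\infty}\operatorname{Im}\sigma_k\ge\frac{\phi/2}{1+\lambda(1+\phi^2)}>\frac\phi3.$$

So $|\sigma_k|\ge\phi/3$ for large $k$. By (16), each late acceptance gives $1/\sigma_{k+1}=1/\sigma_k+1+o(1)$. As $1/\sigma_k$ stays bounded, there are infinitely many rejections. In (ii), we now have $|\xi|\ge|\sigma_k|>\phi/8$. Consequently, every sufficiently late acceptance is preceded and followed by a rejection, and (17) gives $|\omega_{k+1}|^2\ge1+\phi^2/5$.

Once $1-\gamma_k\le\lambda^2$, every rejected step satisfies $|\omega_{k+1}|\ge(1-2\lambda)|\omega_k|$. Each late acceptance therefore multiplies $|\tilde v^k|$ by at least $1-2\lambda$. It is followed by at least $c_1\phi^2/\lambda$ rejections, where $c_1>0$ is absolute. Thus

$$\liminf_{k\to\infty}|\tilde v^k|^{2/k}\ge(1-2\lambda)^{2\lambda/(c_1\phi^2)}\ge1-\frac{C\mu^2}{(1-\ell)^2}.$$

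Since $\theta(\tilde w^k)$ is a fixed positive multiple of $|\tilde v^k|^2$, the theorem follows. □

## 5. Conclusions

Minimizing the objective itself over each block can destroy the convergence that ABCD and MABCD obtain from a fixed quadratic model. For $q=0$ and large $L/\mu$, the admissible variation $L-\ell$ of the second-block curvature has a threshold between $2\sqrt{\mu L}-2\mu$ and $2\sqrt{\mu L}-\mu$. The same interval applies with and without the monotone step. Below it, the $O(1/k^2)$ bound holds. Above it, convergence can fail in four variables. The exact threshold within this interval, and a matching sufficient condition for nonsmooth $q$, are not determined here.
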